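\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Miso}{M_{\mathrm{iso}}}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Counterexample to Cardinal's Conjecture and the Staircase Reduction of Tensor Dixon Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cardinal conjectured in 1993 that deflating the null spaces of the B\'ezout matrices of a square polynomial system with finitely many roots leaves the multiplication matrices of its quotient algebra. We disprove this with an explicit system in eight variables. In ten variables, any pair of square matrices of equal size, commuting or not, occurs as a spurious diagonal block for a system with one simple root. We then study the same staircase reduction for the tensor Dixon matrices of a polynomial multiparameter eigenvalue problem (PMEP). With no genericity assumption, every isolated eigenvalue survives, and its Jordan structure appears in the hidden variable resultant. When there are finitely many solutions, the reduction is exact for two scalar equations and for linear two-parameter problems. For three regular pencils, a reduction can return a spurious eigenvalue.
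\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Models of aeroelastic flutter, delay equations, and leaky waves lead to the polynomial multiparameter eigenvalue problem (PMEP)
\begin{equation}\label{eq:pmep}
P_i(x_1,\ldots,x_d)\mathbf{v}_i=0,\qquad 1\le i\le d,
\end{equation}
where $P_i$ is a complex $n_i\times n_i$ matrix polynomial of degree at most $\tau_k\ge1$ in $x_k$. An eigenvalue is a point of $\C^d$ at which all the $P_i$ are singular. Graf and Townsend \cite{GT} introduced the tensor Dixon resultant as a global method for \eqref{eq:pmep}. It unifies Atkinson's operator determinants for linear problems \cite{Atk} with the Dixon, or B\'ezout, resultant for scalar systems.

The guarantees in \cite{GT} concern generic problems, while applications often give singular matrices. One would like to discard the singular part of these matrices and read the solutions from what remains. This idea was developed separately for the two special cases. For scalar systems it is Cardinal's algorithm, whose correctness is Cardinal's conjecture \cite{Car93,Car16,Mou}. For linear problems it is the staircase algorithm of Muhi\v{c} and Plestenjak \cite{MP10}. In the tensor Dixon framework these are one procedure, which we call the staircase reduction. We show that it never loses an isolated solution, but that it can return false ones.

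\subsection{Main Results}

Section~\ref{sec:background} attaches matrices $B_0,\ldots,B_d$ to \eqref{eq:pmep}, together with a module $M$ that records the solutions and their multiplicities. For scalar systems these are the B\'ezout matrices and the quotient algebra. We call a staircase reduction \emph{exact} if it returns the matrices of multiplication by $x_1,\ldots,x_d$ on $M$. All statements refer to exact arithmetic.

Our main result is that Cardinal's conjecture is false.

\begin{thm}\label{thm:counter}
\begin{enumerate}
\item[(i)] There is a system of eight polynomials in eight variables, of degree at most six and with coefficients $\pm1$, that has exactly one root, which is simple and nonzero, and whose B\'ezout matrices are
\[
B_0=[1]\oplus B_0',\qquad B_k=[0]\oplus B_k',\quad 1\le k\le 8,
\]
after a permutation of rows and columns.
\item[(ii)] For any $X,Y\in\C^{r\times r}$ there is a system of ten polynomials in ten variables that has exactly one root, which is simple, and whose B\'ezout matrices have the direct summand
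\[
(I_r;\,0,0,Y,X,0,0,Y,X,0,0).
\]
\end{enumerate}
Every staircase reduction retains these summands. In particular, Cardinal's conjecture fails for every $d\ge8$.
\end{thm}

The output therefore need not even commute. Since the spurious part is a diagonal block, the failure is shared by any deflation procedure that keeps the common regular blocks of the pencils $B_k-x_kB_0$.

In the other direction, true solutions are always retained.

\begin{thm}\label{thm:split}
Consider any PMEP, possibly with infinitely many eigenvalues, and let $\Miso$ be the part of $M$ belonging to the isolated eigenvalues.
\begin{enumerate}
\item[(i)] The tuple $(1,x_1,\ldots,x_d)$ of multiplication operators on $\Miso$ is a direct summand of $(B_0,\ldots,B_d)$.
\item[(ii)] The Jordan blocks of $x_d$ on $\Miso$ occur, with multiplicity, among the elementary divisors of the hidden variable tensor Dixon resultant $R(x_d)$, whether or not $R$ is singular.
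\end{enumerate}
\end{thm}

Part (ii) justifies applying a singular polynomial eigensolver \cite{HMP} to $R$, as proposed in \cite[Sec.~5]{GT}. It also implies that $R$ is generically nonsingular for every $d$, which is conjectured in \cite{GT} (see Corollary~\ref{cor:generic}).

Finally, we prove Cardinal's conjecture in two variables and find the number of parameters at which the linear algorithm first fails. A square matrix polynomial is \emph{regular} if its determinant is not identically zero.

\begin{thm}\label{thm:two}
Let $d=2$ and suppose that \eqref{eq:pmep} has finitely many eigenvalues. Every staircase reduction is exact if either
\begin{enumerate}
\item[(a)] $P_1$ and $P_2$ are linear, or
\item[(b)] for each $k=1,2$, the coefficient of $x_k^{\tau_k}$ in at least one of $P_1,P_2$ is regular.
\end{enumerate}
In particular, Cardinal's conjecture holds for $d=2$.
\end{thm}

\begin{thm}\label{thm:three}
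For every $d\ge3$ there is a linear problem with regular pencils and no eigenvalues for which the staircase reduction that takes all row steps first returns the eigenvalue $0$. For the transposed problem, the same is true of the reduction that takes all column steps first.
\end{thm}

We leave open the scalar case for $3\le d\le7$, and the two-parameter PMEPs that satisfy neither (a) nor (b).

\subsection{Structure of the Paper}

Section~\ref{sec:background} defines the matrices and the reduction and discusses earlier work. Section~\ref{sec:counter} proves Theorem~\ref{thm:counter} by a calculation that can be checked by hand. Theorems~\ref{thm:split}, \ref{thm:two}, and \ref{thm:three} are proved in Sections~\ref{sec:theory}, \ref{sec:two}, and \ref{sec:three}. Section~\ref{sec:repair} shows how to remove the spurious part.

\section{Background}
\label{sec:background}

Put $H=\C^{n_1}\otimes\cdots\otimes\C^{n_d}$ and $N=\dim H$, and let $P_i$ act on the $i$th factor. Coefficients of different $P_i$ then commute, so a determinant in which each $P_i$ occurs in only one row is unambiguous. Define
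\[
M=H[x]\Big/\sum_{i=1}^d P_i(x)H[x].
\]
This $\C[x]$-module is annihilated by every $\det P_i$, and its fiber at $\lambda\in\C^d$ is $\bigotimes_i\coker P_i(\lambda)$. Its support is therefore the set of eigenvalues. At an isolated eigenvalue the localization $M_\lambda$ is nonzero and finite dimensional. We let $\Miso$ be the direct sum of these localizations. If there are finitely many eigenvalues, then $\Miso=M$.

\subsection{The Tensor Dixon Matrices}

Take a second set of variables $y$, and let $z^j=(y_1,\ldots,y_j,x_{j+1},\ldots,x_d)$ for $0\le j\le d$. For a scalar or matrix polynomial $P$, set
\begin{equation}\label{eq:theta}
\theta_kP=\frac{P(z^{k-1})-P(z^k)}{x_k-y_k},\qquad
\kappa P=\sum_{k\le j}y_k\theta_kP+\sum_{k>j}x_k\theta_kP-P(z^j).
\end{equation}
By telescoping, $\kappa P$ does not depend on $j$. For a scalar polynomial $g$ of multidegree at most $\tau=(\tau_1,\ldots,\tau_d)$, define
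\[
\Theta[g]=\det\begin{bmatrix}
g(x)&\theta_1g&\cdots&\theta_dg\\
P_1(x)&\theta_1P_1&\cdots&\theta_dP_1\\
\vdots&\vdots&&\vdots\\
P_d(x)&\theta_1P_d&\cdots&\theta_dP_d
\end{bmatrix}.
\]
Up to sign, $\Theta[g]$ is the determinant of the values of $g,P_1,\ldots,P_d$ at $z^0,\ldots,z^d$, divided by $\prod_k(x_k-y_k)$. This is the tensor Dixon function of \cite{GT} for these $d+1$ polynomials. It has degree less than $k\tau_k$ in $x_k$ and less than $(d+1-k)\tau_k$ in $y_k$.

Let $B[g]$ be its coefficient matrix, with block rows indexed by monomials in $x$ and block columns by monomials in $y$, within these bounds. It is square of size
\[
D=N\,d!\,\tau_1\cdots\tau_d.
\]
The \emph{tensor Dixon matrices} are $B_0=B[1]$ and $B_k=B[x_k]$.

By \eqref{eq:theta}, the first column of $\Theta[g]$ can be replaced by the values at $y$, or by the values of $-\kappa$. This has two consequences. First, expanding along that column gives
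\begin{equation}\label{eq:shift}
\Theta[g]=g(x)\Theta[1]+\sum_iP_i(x)C_i=g(y)\Theta[1]+\sum_iC_iP_i(y),
\end{equation}
where the $C_i$ are cofactors. Second, $\Theta[1]=\det(\theta_kP_i)$, and $\Theta[x_k]$ is this determinant with column $k$ replaced by $(\kappa P_i)_i$. In other words, they are the determinants in Cramer's rule for
\begin{equation}\label{eq:secant}
\sum_{k=1}^d(\theta_kP_i)\,\lambda_k=\kappa P_i,\qquad1\le i\le d.
\end{equation}

For a linear problem $P_i=\sum_kx_kV_{ik}-V_{i0}$, we have $\theta_kP_i=V_{ik}$ and $\kappa P_i=V_{i0}$. The $B_k$ are then the operator determinants $\Delta_k$, bordered by zeros. For a scalar system, they are the B\'ezout matrices of \cite[Def.~2]{Car16}, again bordered by zeros. The column used there is $y_k\theta_kP_i-P_i(z^k)$, which differs from $\kappa P_i$ by a combination of the other columns.

\subsection{The Staircase Reduction}
\label{subsec:stair}

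Consider a tuple of linear maps $B_0,\ldots,B_d:U\to V$, up to changes of basis in $U$ and $V$. There are two kinds of reduction step.
\begin{itemize}
\item A \emph{column step} takes $u\ne0$ with $B_0u=0$ and passes to the induced maps $U/\C u\to V/\spn(B_1u,\ldots,B_du)$.
\item A \emph{row step} is the transpose of a column step. It takes a functional $w\neq0$ with $wB_0=0$ and restricts the maps to $\bigcap_k\ker(wB_k)\to\ker w$.
\end{itemize}
A \emph{staircase reduction} applies steps in any order until $B_0$ is invertible, and returns $X_k=B_0^{-1}B_k$. It terminates because $\dim U+\dim V$ decreases. Deleting a common zero row or column is a special case of a step.

Suppose that a tuple is a direct sum and that $B_0$ is invertible on the first summand. Then all left and right null vectors of $B_0$ belong to the second summand, and each step acts on that summand alone. Hence \emph{a direct summand with invertible $B_0$ survives every reduction}. This remains true if the vectors $B_ku$ are factored out one at a time.

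\subsection{Cardinal's Conjecture and Related Work}

Cardinal's conjecture \cite{Car93} asserts that the reduction is exact for $d$ scalar equations in $d$ variables with finitely many roots. We use the formulation in \cite[Sec.~2.2]{Car16}, where the assertion appears without proof as Propositions~7 and~8. Mourrain \cite{Mou} proved correctness for a modified algorithm, which also multiplies the relations it finds by the variables. That result is not affected by our example, which shows that some modification is necessary.

For scalar systems, Theorem~\ref{thm:split}(i) comes from the classical duality given by the B\'ezoutian \cite{SS}, which was applied to elimination in \cite{CM,EM}. Our proof adapts the Koszul complex approach to this duality to matrix coefficients. Operator determinants of divided differences appear as a selection criterion in \cite{HP}. A residue formula for simple eigenvalues of analytic multiparameter problems is proved in \cite{GTc}.

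For linear problems, the algorithm of \cite{MP10} extends Van Dooren's staircase algorithm \cite{VD} to two pencils. In \cite{MP09,KP}, the eigenvalues of a singular two-parameter problem with coprime characteristic polynomials are identified with the common regular eigenvalues of the pencils $\Delta_k-x_k\Delta_0$. Theorem~\ref{thm:two}(a) instead determines the matrices returned by the reduction, including their multiplicity structure. The staircase algorithm is also used with more parameters \cite{HKP}, and the lack of a rigorous basis for this is noted in \cite[Sec.~5.4]{PG}.

\section{A Counterexample to Cardinal's Conjecture}
\label{sec:counter}

Name the eight variables, in order,
\[
h,\ b',\ a,\ m,\ n,\ b,\ a',\ t.
\]
The system for Theorem~\ref{thm:counter}(i) is
\begin{equation}\label{eq:system}
(h,\ \ b'-b,\ \ f,\ \ m,\ \ n,\ \ g,\ \ a'-a,\ \ t),
\end{equation}
where
\begin{equation}\label{eq:fg}
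\begin{aligned}
f&=a-1+h^3\alpha_1t+h^2\alpha_2t^3+h\alpha_3t^2,\\
g&=b-1+h\beta_1t^3+h^2\beta_2t+h^3\beta_3t^2,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:pairs}
\begin{aligned}
\alpha_1&=an,&\qquad\beta_1&=mb,\\
\alpha_2&=m,&\beta_2&=anb-b'an-b'na',\\
\alpha_3&=amb-b'ma'-mba',&\beta_3&=n.
\end{aligned}
\end{equation}
Modulo $h$ we have $f=a-1$ and $g=b-1$. Thus \eqref{eq:system} generates the maximal ideal of the point $(0,1,1,0,0,1,1,0)$, and the quotient algebra has dimension one.

The first pair in \eqref{eq:pairs} puts a $1$ in a chosen position of $B_0$. The other two pairs cancel everything in the same row and column of $B_1,\ldots,B_8$. The powers of $h$ and $t$ prevent different pairs from interacting.

\subsection{Computing the B\'ezout Matrices}

Put $\omega_a=\theta_a+\theta_{a'}$ and $\omega_b=\theta_b+\theta_{b'}$. The six linear equations pass unchanged into \eqref{eq:secant}. Eliminating them gives
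\begin{equation}\label{eq:minors}
\begin{aligned}
\Theta[1]&=\omega_af\;\omega_bg-\omega_bf\;\omega_ag,\\
\Theta[a]=\Theta[a']&=\kappa f\;\omega_bg-\omega_bf\;\kappa g,\\
\Theta[b]=\Theta[b']&=\omega_af\;\kappa g-\kappa f\;\omega_ag,
\end{aligned}
\end{equation}
while $\Theta$ vanishes for the remaining variables.

Write $[\mu|\nu]=\mu(y)\nu(x)$. The left part $\mu$ indexes a column and the right part $\nu$ indexes a row. Write a nonconstant monomial as a word $\ell_1\cdots\ell_s$ with its letters in the order of the variables. Then \eqref{eq:theta} gives
\begin{equation}\label{eq:words}
\begin{aligned}
\theta_\ell(\ell_1\cdots\ell_s)&=\sum_{j:\,\ell_j=\ell}[\ell_1\cdots\ell_{j-1}\,|\,\ell_{j+1}\cdots\ell_s],\\
\kappa(\ell_1\cdots\ell_s)&=\sum_{j=1}^{s-1}[\ell_1\cdots\ell_j\,|\,\ell_{j+1}\cdots\ell_s],
\end{aligned}
\end{equation}
and $\kappa1=-1$. So $\omega_a$ splits a word by deleting a letter $a$ or $a'$, $\omega_b$ does the same for $b$ or $b'$, and $\kappa$ cuts a word between two letters.

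For a word in the six middle letters, let $\bar\kappa$ be the second sum in \eqref{eq:words} taken over $0\le j\le s$. Define $E_0(\alpha,\beta)$, $E_a(\alpha,\beta)$, and $E_b(\alpha,\beta)$ by the three right-hand sides of \eqref{eq:minors}, with $\alpha,\beta,\bar\kappa$ in place of $f,g,\kappa$. Call $[\mu|\nu]$ \emph{visible} if $\mu=m$ or $\nu=n$.

\begin{prop}\label{prop:table}
The visible part of $\sum_{j=1}^3(E_0,E_a,E_b)(\alpha_j,\beta_j)$ is $([m|n],0,0)$. For the pair $(n,mb)$ the visible part of $(E_0,E_a,E_b)$ is $(0,[m|n],0)$, and for $(an,m)$ it is $(0,0,[m|n])$.
\end{prop}

\begin{proof}
For $(an,mb)$ we have $\omega_a(an)=[1|n]$, $\omega_b(mb)=[m|1]$, and $\omega_b(an)=\omega_a(mb)=0$. Therefore $E_0=[m|n]$ and
\[
E_a=[m|an]+[am|n]+[amn|1],\qquad E_b=[1|mnb]+[m|nb]+[mb|n].
\]
In each remaining pair of words, one word is $\ell=m$ or $\ell=n$. It satisfies $\omega_a\ell=\omega_b\ell=0$ and $\bar\kappa\ell=[1|\ell]+[\ell|1]$. Hence $E_0=0$, and $E_a$ and $E_b$ have at most two terms each. The visible terms, with the signs from \eqref{eq:pairs} included, are as follows.
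\[
\begin{array}{l|cc}
\text{pair}&E_a&E_b\\ \hline
+(an,\ mb)&[m|an]+[am|n]&[m|nb]+[mb|n]\\
+(m,\ anb)&0&-[m|nb]\\
-(m,\ b'an)&-[m|an]&[b'm|n]\\
-(m,\ b'na')&-[m|na']&0\\
+(amb,\ n)&-[am|n]&0\\
-(b'ma',\ n)&0&-[b'm|n]\\
-(mba',\ n)&[m|na']&-[mb|n]\\ \hline
+(n,\ mb)&[m|n]&0\\
+(an,\ m)&0&[m|n]
\end{array}
\]
The first seven rows sum to zero in both columns.
\end{proof}

\subsection{A Spurious Root}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(i)]
We show that column $h^4m$ and row $nt^4$ form the required block. Call the power of $h$ in a word its head and the power of $t$ its tail. Every term of \eqref{eq:minors} is the product of a split of a word of $f$ and a split of a word of $g$, and at least one of the two splits is a deletion.

Consider a term with left part $h^4m$. Heads have length at most three, so neither word comes from $a-1$ or $b-1$. A deletion leaves the whole head on the left. Suppose that the other split cuts strictly inside a head, so that its left part is $h$ or $h^2$. The deletion must then have left part $h^3m$ or $h^2m$. But a deletion with left part $h^im$ occurs only in the words $hmbt^3$ and $hmba't^2$, where $i=1$. This is a contradiction.

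Both heads therefore lie entirely on the left. Their lengths add to four, so the words come from $\alpha_j$ and $\beta_j$ with the same $j$. Both tails lie on the right, and their lengths also add to four. Column $h^4m$ of \eqref{eq:minors} thus consists of $[h^4|t^4]$ times the terms of $\sum_j(E_0,E_a,E_b)(\alpha_j,\beta_j)$ with left part $m$.

The argument for right part $nt^4$ is the mirror image. A deletion with right part $nt^i$ occurs only in $h^3ant$ and $h^2b'ant$, where $i=1$. So no cut lies strictly inside a tail, the tail lengths force the same $j$, and we obtain $[h^4|t^4]$ times the terms with right part $n$.

By Proposition~\ref{prop:table}, the only nonzero entry in this row or this column, in any of the nine matrices, is the entry $1$ of $B_0$ at their intersection.
\end{proof}

By Section~\ref{subsec:stair}, every reduction returns the origin as a joint eigenvalue, although $f(0)=-1$. Appending variables $x_k$ and equations $x_k=0$ does not change \eqref{eq:minors}, which gives a counterexample for every $d\ge8$.

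\subsection{An Arbitrary Spurious Block}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(ii)]
Use the variables $h,p,b',a,m,n,b,a',q,t$, and insert the equations $p$ and $q$ in the corresponding positions of \eqref{eq:system}. Index the rows and columns of $X$ and $Y$ by $0,\ldots,r-1$. Form a list of pairs $(\phi_j,\psi_j)$, $1\le j\le J$, with labels $(\rho_j,\gamma_j)$, that consists of
\begin{itemize}
\item the three pairs in \eqref{eq:pairs} with label $(i,i)$, for every $i$, and
\item the pairs $(X_{\rho\gamma}\,n,\ mb)$ and $(Y_{\rho\gamma}\,an,\ m)$ with label $(\rho,\gamma)$, for every $\rho,\gamma$.
\end{itemize}
Replace \eqref{eq:fg} by
\begin{align*}
f&=a-1+\sum_{j=1}^Jh^{rj+\gamma_j}\,p\,\phi_j\,q\,t^{rj+\rho_j},\\
g&=b-1+\sum_{j=1}^Jh^{r(J-j)}\,p\,\psi_j\,q\,t^{r(J-j)}.
\end{align*}
The system again generates a maximal ideal, and \eqref{eq:minors} still holds. Consider the columns $h^{rJ+\gamma}p^2m$ and the rows $nq^2t^{rJ+\rho}$ for $0\le\gamma,\rho<r$.

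In a term that lies in one of these columns or rows, both words are split between $p$ and $q$. Suppose that they come from $\phi_j$ and $\psi_l$. In column $\gamma$, the exponent of $h$ gives $r(j-l)=\gamma-\gamma_j$, so $j=l$ and $\gamma_j=\gamma$. In row $\rho$, the exponent of $t$ gives $j=l$ and $\rho_j=\rho$.

The terms in these rows and columns are therefore the visible terms of the pairs $(\phi_j,\psi_j)$, multiplied by $[h^{rJ+\gamma_j}p^2\,|\,q^2t^{rJ+\rho_j}]$. By Proposition~\ref{prop:table}, they form the block $I_r$ in $B[1]$, the block $X$ in $B[a]=B[a']$, and the block $Y$ in $B[b]=B[b']$. All other entries in these rows and columns vanish.
\end{proof}

\section{Theory for the Tensor Dixon Matrices of Nongeneric PMEPs}
\label{sec:theory}

We now locate the true solutions inside the tensor Dixon matrices. Let $\cD$ be the space of linear functionals on $\C[y]$, with its natural $\C[y]$-module structure, and let $\epsilon$ denote evaluation of a functional at $1$. For $u\in H\otimes\cD$ we can write
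\[
B[g]u=\epsilon\big(\Theta[g](x,y)\,u\big)\in H[x].
\]
This map factors through a $D$-dimensional quotient $U$ of $H\otimes\cD$, and takes values in a $D$-dimensional subspace $V$ of $H[x]$.

For an isolated eigenvalue $\lambda$, let $\cD_\lambda$ consist of the functionals that vanish on some power of the maximal ideal of $\lambda$, and set
\[
\cN_\lambda=\{u\in H\otimes\cD_\lambda:\ P_i(y)u=0\text{ for all }i\}.
\]
Its elements generalize the block Vandermonde vectors of \cite{GT}. Let $\pi_\lambda:H[x]\to M_\lambda$ be the natural map.

We use the following case of the acyclicity lemma \cite{PS}: a complex $0\to F_d\to\cdots\to F_0$ of finite free modules over a $d$-dimensional regular local ring is exact in positive degrees if its homology has finite length.

\begin{prop}\label{prop:dual}
The map $\pi_\lambda B_0:\cN_\lambda\to M_\lambda$ is bijective.
\end{prop}

\begin{proof}
Let $\cO_\lambda$ be the localization of $\C[x]$ at $\lambda$. On
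\[
\mathcal C=H\otimes\cO_\lambda\otimes\cD_\lambda\otimes\textstyle\bigwedge(\xi_1,\ldots,\xi_d,\eta_1,\ldots,\eta_d),
\]
with tensor products over $\C$, consider the anticommuting differentials
\[
\partial'=\sum_iP_i(x)\frac{\partial}{\partial\xi_i},\qquad
\partial''=\sum_k(x_k-y_k)\frac{\partial}{\partial\eta_k}.
\]
We compute the total homology $H_d(\mathcal C)$ in two ways.

The Koszul complex of $x-y$ on $\cD_\lambda[x]$ resolves $\cD_\lambda$, and this remains true after localization at $\lambda$. Taking the coefficient of $\xi_1\cdots\xi_d$ and setting $x=y$ therefore gives an isomorphism $H_d(\mathcal C)\to\cN_\lambda$.

The homology of $\partial'$ on $H\otimes\cO_\lambda\otimes\bigwedge(\xi)$ is annihilated by each $\det P_i$, since multiplication by $\operatorname{adj}(P_i)\xi_i$ is a null homotopy for $\det P_i$. As $\lambda$ is isolated, this homology has finite length, so the complex resolves $M_\lambda$. Taking the coefficient of $\eta_1\cdots\eta_d$ therefore gives an isomorphism
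\[
H_d(\mathcal C)\to\{z\in M_\lambda\otimes\cD_\lambda:\ x_kz=y_kz\text{ for all }k\}.
\]
The target is the space of module homomorphisms $\C[y]\to M_\lambda$, which $\epsilon$ identifies with $M_\lambda$.

To compare the two isomorphisms, put $\zeta_i=\xi_i-\sum_k(\theta_kP_i)\eta_k$. We have $\sum_k(x_k-y_k)\theta_kP_i=P_i(x)-P_i(y)$, and $P_i$ commutes with $\zeta_j$ for $j\ne i$. Hence, for $u\in\cN_\lambda$,
\[
(\partial'+\partial'')(\zeta_1\cdots\zeta_d\,u)=\sum_i(-1)^{i-1}\Big(\prod_{j\ne i}\zeta_j\Big)P_i(y)u=0.
\]
The first isomorphism sends this cycle to $u$, and the second sends it to $(-1)^d\pi_\lambda B_0u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\cN=\bigoplus_\lambda\cN_\lambda$ and $\pi=(\pi_\lambda)_\lambda:H[x]\to\Miso$. By \eqref{eq:shift},
\begin{equation}\label{eq:inter}
\pi B[g]u=g\cdot\pi B_0u\ \text{ for all }u,\qquad B[g]u=B_0(g\cdot u)\ \text{ for }u\in\cN.
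\end{equation}
Thus $\pi B_0:\cN\to\Miso$ is a module homomorphism. It must send $\cN_\lambda$ into $M_\lambda$, so it is an isomorphism by Proposition~\ref{prop:dual}. Consequently
\[
U=\cN\oplus\ker(\pi B_0),\qquad V=B_0\cN\oplus\ker(\pi|_V).
\]
By \eqref{eq:inter}, every $B[g]$ respects these decompositions, and its first block is multiplication by $g$ on $\Miso$. This proves (i).

For (ii), let $\Phi$ be the determinant whose $i$th row is $(\theta_1P_i,\ldots,\theta_{d-1}P_i,P_i(x))$. It does not involve $y_d$, and up to sign it is the hidden variable Dixon function of \cite{GT}. Let $R(x_d)$ be its coefficient matrix, with rows indexed by monomials in $x_1,\ldots,x_{d-1}$.

From \eqref{eq:theta} we have $\Theta[x_d]=x_d\Theta[1]-\Phi$. So for $u\in\cN$,
\[
x_dB_0u-B_0(y_du)=\epsilon(\Phi u)\in\operatorname{im}R.
\]
Expanding $\Phi$ along its last column shows that $\pi$ vanishes on $\operatorname{im}R$. We obtain $\C[x_d]$-linear maps $\cN\to\coker R\to\Miso$ whose composite is bijective. Hence $\Miso$ is a direct summand of $\coker R$, which is the assertion about elementary divisors.

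The matrix in \cite{GT} exchanges the two sets of monomials. It is the transpose of our $R$ for the problem $(P_i^\top)$. The local module of that problem at $\lambda$ is dual to $\cN_\lambda\cong M_\lambda$, so it has the same Jordan blocks, and (ii) holds in both conventions.
\end{proof}

Homogenizing each $P_i$ to multidegree $\tau$ extends the notion of an eigenvalue to $(\PP^1)^d$. Eigenvalues outside $\C^d$ are said to be at infinity.

\begin{cor}\label{cor:generic}
Suppose that there is no eigenvalue at infinity, as is the case generically. Then $\dim M=D$, the matrices $B[g]$ are simultaneously equivalent to multiplication by $g$ on $M$, and $R(x_d)$ is regular.
\end{cor}

\begin{proof}
The hypothesis is a Zariski open condition, and it holds for $P_i=p_iI$ with generic scalar $p_i$. Under it, the set of eigenvalues is projective and affine, hence finite. As in Proposition~\ref{prop:dual}, the Koszul complex on $(\PP^1)^d$ with terms $H\otimes\bigwedge^j\C^d\otimes\cO(-j\tau)$ resolves $M$. Taking Euler characteristics,
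\[
\dim M=N\sum_{j=0}^d(-1)^j\binom dj\prod_{k=1}^d(1-j\tau_k)=N\,d!\,\tau_1\cdots\tau_d=D.
\]
The complementary summands in the preceding proof are therefore zero.

The matrix $R$ has size $D/(d\tau_d)$ and degree at most $d\tau_d$. If its normal rank is $\rho$, the degrees of its elementary divisors add to at most $\rho\,d\tau_d$. They add to at least $D$ by Theorem~\ref{thm:split}(ii), so $R$ has full normal rank.
\end{proof}

\section{Exactness for Two Parameters}
\label{sec:two}

To prove Theorem~\ref{thm:two}, we place the complement of $M$ in a class of triples that is closed under both kinds of step and has no nonzero member with invertible $B_0$.

\subsection{Triples Supported at Infinity}

Let $L=\{x_0=0\}\subset\PP^2$. A bounded complex $K$ of coherent sheaves on $\PP^2$ gives a triple of maps on hypercohomology,
\[
x_0,x_1,x_2:\ \HH^0(K(-1))\to\HH^0(K).
\]
Let $\mathcal G$ be the class of triples that arise from complexes whose cohomology sheaves are supported on $L$. It is closed under direct sums. By Serre duality, replacing $K$ with $R\mathcal{H}om(K,\cO(-2))[2]$ transposes the triple, so $\mathcal G$ is closed under transposition. The sheaf $\cO_L$ gives the triple $0\to\C$. Thus $\mathcal G$ is also closed under bordering by zero rows and columns.

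\begin{prop}\label{prop:G}
Every staircase reduction of a triple in $\mathcal G$ ends with $U=V=0$.
\end{prop}

\begin{proof}
A vector $u\in\HH^0(K(-1))$ is a morphism $\cO(1)\to K$ in the derived category. If $x_0u=0$, it factors through a morphism $\cO_L(1)\to K$. Let $K'$ be the cone of the latter. Since $H^1(\cO_L)=H^1(\cO_L(1))=0$, the long exact sequences give
\[
\HH^0(K'(-1))=\HH^0(K(-1))/\C u,\qquad \HH^0(K')=\HH^0(K)/\spn(x_1u,x_2u).
\]
So $\mathcal G$ is closed under column steps and, by transposition, under row steps. It remains to show that a member with $x_0$ bijective is zero.

First let $\cF$ be a coherent sheaf supported on $L$ for which $x_0:H^0(\cF(-1))\to H^0(\cF)$ is surjective. We claim that both spaces vanish. Let $\cF'$ and $\cF''$ be the images in $\cF$ of $H^0(\cF(-1))\otimes\cO(1)$ and $H^0(\cF)\otimes\cO$. Then $\cF'\subset\cF''$ because $\cO(1)$ is globally generated. Surjectivity gives $\cF''=\mathcal I_L\cF'$, where $\mathcal I_L$ is the ideal of $L$. A power of $\mathcal I_L$ annihilates $\cF$, so $\cF'=\cF''=0$, which proves the claim.

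Now let $K$ have cohomology sheaves $\mathcal H^q$ supported on $L$, with $x_0$ bijective. Since $L$ is a curve, the hypercohomology spectral sequence gives exact sequences
\[
0\to H^1(\mathcal H^{-1}(j))\to\HH^0(K(j))\to H^0(\mathcal H^0(j))\to0,\qquad j=-1,0.
\]
The map $x_0$ is surjective on the right-hand terms, so they vanish by the claim. By Serre duality, the transpose of the remaining triple is the triple of the sheaf $\mathcal{E}xt^1(\mathcal H^{-1},\cO(-2))$. It too vanishes by the claim.
\end{proof}

\subsection{Operator Determinants as Cohomology}

Consider two pencils $x_1V_{i1}+x_2V_{i2}-V_{i0}$, $i=1,2$, on one finite-dimensional space $H$, such that each $V_{1k}$ commutes with each $V_{2l}$. On $H\otimes\bigwedge(\xi_1,\xi_2)$, define
\[
e_0=-V_{10}\xi_1-V_{20}\xi_2,\qquad e_k=V_{1k}\xi_1+V_{2k}\xi_2,\quad k=1,2.
\]
These operators anticommute and square to zero. The Koszul complex $K$ of the pencils has the term $H\otimes\bigwedge^j(\xi_1,\xi_2)\otimes\cO(j-2)$ in degree $j-2$, and differential $x_0e_0+x_1e_1+x_2e_2$.

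\begin{prop}\label{prop:koszul}
The triple of $K$ is the triple of operator determinants $(\Delta_0,\Delta_1,\Delta_2)$.
\end{prop}

\begin{proof}
The bundles $\cO(-1)$ and $\cO(-2)$ have no cohomology. So for any complex of this shape, $\HH^0(K(-1))$ is the coefficient space of the leftmost term tensored with $H^2(\cO(-3))\cong\C$, and $\HH^0(K)$ is the coefficient space of the rightmost term.

Let $K_0$ have the terms $\bigwedge^j(e_0,e_1,e_2)\otimes\cO(j-2)$ for $0\le j\le2$, with formal symbols $e_k$ and the same differential. It is the Koszul resolution of $\cO(1)$. Its triple therefore sends $1$ to $e_1e_2$, $e_2e_0$, and $e_0e_1$, once the generator of $H^2(\cO(-3))$ is suitably normalized.

Each $u\in H$ defines a chain map $K_0\to K$ by $\alpha\mapsto\alpha u$. By naturality, the triple of $K$ sends $u$ to $e_1e_2u$, $e_2e_0u$, and $e_0e_1u$. These are $\Delta_0u$, $\Delta_1u$, and $\Delta_2u$, each multiplied by $\xi_1\xi_2$.
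\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It suffices to write $(B_0,B_1,B_2)$ as the direct sum of a member of $\mathcal G$ and a triple of size $\dim M$ with invertible $B_0$. Indeed, every output then has size $\dim M$ by Proposition~\ref{prop:G}, and it contains $M$ as a summand by Theorem~\ref{thm:split}.

In case (a), the cohomology of the Koszul complex $K$ is supported on the disjoint union of $L$ and the finite set of eigenvalues. Hence $K$ splits accordingly in the derived category. By the acyclicity lemma, the finite part is the sheaf $M$, on which $x_0$ is invertible. Proposition~\ref{prop:koszul} gives the required decomposition.

In case (b), there are finitely many eigenvalues in $\PP^1\times\PP^1$. Translate the variables so that none has a zero coordinate. Up to equivalence, this adds multiples of $B_0$ to $B_1$ and $B_2$, which does not affect the steps. Write $\widetilde P(s)=s_1^{\tau_1}s_2^{\tau_2}P(1/s_1,1/s_2)$. The description of $\Theta[g]$ by values at the points $z^j$ shows that replacing $g,P_1,P_2$ by $\widetilde g,\widetilde P_1,\widetilde P_2$ only reverses the order of the monomials indexing $B[g]$, up to a common sign.

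The reversed problem has no eigenvalue at infinity. Let $\widetilde M$ be its module and let $S_k$ be multiplication by $s_k$ on $\widetilde M$. By Corollary~\ref{cor:generic}, $(B_0,B_1,B_2)$ is equivalent to
\[
(\sigma S_1S_2,\ \sigma S_2,\ \sigma S_1),\qquad \sigma=S_1^{\tau_1-1}S_2^{\tau_2-1}.
\]
Split $\widetilde M=M'\oplus M''$, with $S_1S_2$ invertible on $M'$ and nilpotent on $M''$. The substitution $x_k=1/s_k$ identifies $M'$ with $M$, and $B_0$ is invertible on it.

On $M''$, the triple is $(S_1S_2,S_2,S_1)$ acting on $\sigma M''$, bordered by zeros. These are the operator determinants of the commuting pencils $x_1S_1-I$ and $x_2S_2-I$. On each joint generalized eigenspace in $\sigma M''$, one $S_k$ is nilpotent, so one pencil is invertible throughout $\C^2$. Their Koszul complex is therefore exact away from $L$, and the triple lies in $\mathcal G$ by Proposition~\ref{prop:koszul}.

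For a scalar system in which both variables occur, (b) holds when $\tau_k$ is the largest degree in $x_k$. If some variable does not occur, then finiteness forces $M=0$. In that case $B_0=0$, so the output is empty.
\end{proof}

\section{Spurious Eigenvalues for Three Parameters}
\label{sec:three}

Let $P_1=Q(x_1,x_3)$ and $P_2=Q(x_2,x_3)$, where
\[
Q(s,t)=\begin{bmatrix}-1&0&0&0\\ t&-1&0&0\\ -s&0&-1&0\\ 0&s&t&-1\end{bmatrix},\qquad
P_3=\begin{bmatrix}x_1&0&0&x_2&0\\ x_2&x_1&0&0&0\\ 0&x_2&0&0&x_1\\ x_3&0&x_1&0&0\\ 0&x_3&x_2&0&0\end{bmatrix}.
\]
Here $\det P_1=\det P_2=1$ and $\det P_3=\pm2x_1^2x_2^2x_3$. The pencils are regular and the problem has no eigenvalues.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Name the standard bases of the three factors $(a,a_1,a_3,a_0)$, $(b,b_2,b_3,b_0)$, and $(c_1,\ldots,c_5)$. Write $P_i=\sum_kx_kV_{ik}-V_{i0}$ and $A_k=V_{3k}$. With anticommuting symbols $\eta_k$, put $\omega_i=\sum_k\eta_kV_{ik}$. Then
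\[
\Delta_0\,\eta_1\eta_2\eta_3=\omega_1\omega_2\omega_3,\qquad
\Delta_k\,\eta_1\eta_2\eta_3=-\eta_k(\omega_1-\omega_2)\omega_3,\quad k\ge1.
\]

We begin with a property of $P_3$. Let $\gamma=\sum_k\eta_kg_k$ with $g_k=(g_k^1,\ldots,g_k^5)\in\C^5$. The three coefficients of $\omega_3\gamma$ are
\begin{align*}
A_1g_3-A_3g_1&=(g_3^1,\ g_3^2,\ g_3^5,\ g_3^3-g_1^1,\ -g_1^2),\\
A_2g_3-A_3g_2&=(g_3^4,\ g_3^1,\ g_3^2,\ -g_2^1,\ g_3^3-g_2^2),\\
A_1g_2-A_2g_1&=(g_2^1-g_1^4,\ g_2^2-g_1^1,\ g_2^5-g_1^2,\ g_2^3,\ -g_1^3).
\end{align*}
By inspection, they all lie in $\C c_2$ only if they all vanish, and this happens exactly when
\begin{equation}\label{eq:kernel}
(g_1,g_2,g_3)=(\alpha c_1+\beta c_5,\ \alpha c_2+\beta'c_4,\ \alpha c_3),\qquad\alpha,\beta,\beta'\in\C.
\end{equation}

When no more row steps are possible, we have subspaces $U',V'\subset H$ with $\Delta_0U'=V'$ and $\Delta_kU'\subset V'$. We now determine them.

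Let $w=a^*\otimes\phi$, where $a^*$ is a dual basis vector and $\phi$ is any functional on the last two factors. Then $w\Delta_0=0$, so $w$ vanishes on $V'$ and $w\Delta_k$ vanishes on $U'$. Since $a_1^*\omega_1=\eta_3a^*$ and $a_3^*\omega_1=-\eta_1a^*$, we have
\[
(a_1^*\otimes\phi)\Delta_0=w\Delta_3,\qquad(a_3^*\otimes\phi)\Delta_0=-w\Delta_1.
\]
Hence $a_1^*\otimes\phi$ and $a_3^*\otimes\phi$ also vanish on $V'$. The same argument applies to the second factor, so $V'\subset a_0b_0\otimes\C^5$.

Grade $H$ by giving $a,b$ degree two, $a_1,a_3,b_2,b_3$ degree one, and all other basis vectors degree zero. Then $\Delta_0$ lowers degree by two, and $\Delta_k$ lowers it by one for $k\ge1$. If $u\in U'$ has homogeneous parts $u_j$, it follows that
\[
\Delta_0u=\Delta_0u_2,\qquad\Delta_ku=\Delta_ku_1,\qquad\Delta_ku_2=0,\quad k\ge1.
\]
Write $u_2=\sum_{p,q}a_pb_q\otimes h_{pq}+ab_0\otimes h+a_0b\otimes h'$. The coefficients of $a_1b_0$, $a_3b_0$, $a_0b_2$, and $a_0b_3$ in $(\omega_1-\omega_2)u_2$ are
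\begin{equation}\label{eq:four}
\begin{aligned}
&-\eta_2h_{12}+\eta_3(h-h_{13}),&\qquad&-\eta_1h-\eta_2h_{32}-\eta_3h_{33},\\
&\eta_1h_{12}+\eta_3(h_{32}-h'),&&\eta_1h_{13}+\eta_2h'+\eta_3h_{33}.
\end{aligned}
\end{equation}
Each is annihilated by $\omega_3$. By \eqref{eq:kernel}, $h_{12},h_{13}\in\spn(c_1,c_5)$ and $h_{12},h_{32}\in\spn(c_2,c_4)$. Thus $h_{12}=0$, and
\[
\Delta_0u=a_0b_0\otimes(A_3h_{12}-A_2h_{13}-A_1h_{32})\in\C v,\qquad v=a_0b_0\otimes c_2.
\]
So $V'\subset\C v$. Next, $(\omega_1-\omega_2)u_1=a_0b_0\otimes\gamma$ for some $\gamma$, and the coefficients of $\omega_3\gamma$ lie in $\C c_2$. They therefore vanish, which shows that $\Delta_k=0$ on $U'$ for $k\ge1$.

It remains to show that $V'\neq0$. Let $u^*$ be the vector of degree two with $h=h_{13}=c_1$, $h'=h_{32}=c_2$, $h_{33}=c_3$, and $h_{12}=0$. By \eqref{eq:kernel} and \eqref{eq:four}, $\Delta_ku^*=0$ for $k\ge1$, while $\Delta_0u^*=-2v$. Such a vector survives every row step, so $V'=\C v$. The column steps now leave a $1\times1$ tuple with $X_1=X_2=X_3=0$.

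Transposing the pencils transposes the operator determinants and exchanges the two kinds of step. For $d>3$, append the scalar equations $x_k=0$ for $k>3$. This leaves $\Delta_0,\ldots,\Delta_3$ unchanged and gives $\Delta_k=0$ for $k>3$.
\end{proof}

\section{Repairing the Algorithm}
\label{sec:repair}

Theorem~\ref{thm:counter} shows that a spurious block can look exactly like a true one, so a correct method has to consult the equations again. By Theorem~\ref{thm:split}, this can be done once, after the reduction has finished.

\begin{algorithm}
\textbf{Staircase Reduction With Verification.}
\hrule
\vspace{.1cm}
\textbf{Input:} A PMEP with finitely many eigenvalues.
\begin{algorithmic}[1]
\State Form $B_0,\ldots,B_d$ and apply any staircase reduction to get $X_1,\ldots,X_d$.
\State Restrict the $X_k$ to their largest common invariant subspace $F$ on which all $X_kX_l-X_lX_k$ and all $(\det P_i)(X)$ vanish.
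\State Compute a basis of the unital algebra $\mathcal A$ generated by the restrictions.
\State Form $(H\otimes\mathcal A)/\sum_iP_i(X)(H\otimes\mathcal A)$.
\end{algorithmic}
\textbf{Output:} The operators induced by $X_1,\ldots,X_d$ on this quotient.
\end{algorithm}

In step~2, the monomials of $\det P_i$ may be evaluated with their factors in any fixed order. Every step is finite-dimensional linear algebra, and $\dim\mathcal A\le D^2$.

\begin{prop}
For every PMEP with finitely many eigenvalues, the joint eigenvalues of $X_1,\ldots,X_d$ on $F$ are exactly the eigenvalues of the PMEP. The quotient in step~4 is isomorphic to $M$.
\end{prop}

\begin{proof}
The $X_k$ commute on $F$ and satisfy the equations $\det P_i=0$ there, so every joint eigenvalue is an eigenvalue of the PMEP. By Theorem~\ref{thm:split}(i), the output of step~1 has $M$ as a direct summand. This summand lies in $F$, so every eigenvalue occurs.

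Write $\mathcal A=\C[x]/\mathfrak a$. The ideal $\mathfrak a$ annihilates $F$, and hence $M$. The quotient in step~4 is therefore $M/\mathfrak aM=M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GT} E.~Graf, A.~Townsend, A hidden variable resultant method for the polynomial multiparameter eigenvalue problem, arXiv:2503.22887 (2025).

\bibitem{Atk} F.~V. Atkinson, Multiparameter Eigenvalue Problems, Academic Press, New York, 1972.

\bibitem{Car93} J.-P. Cardinal, Dualit\'e et algorithmes it\'eratifs pour la r\'esolution de syst\`emes polynomiaux, Ph.D. thesis, Universit\'e de Rennes, 1993.

\bibitem{Car16} J.-P. Cardinal, R\'esolution des syst\`emes polynomiaux: un solveur bas\'e sur les matrices de Bezout, arXiv:1609.09792 (2016).

\bibitem{Mou} B.~Mourrain, Bezoutian and quotient ring structure, J. Symbolic Comput. 39 (2005) 397--415.

\bibitem{MP10} A.~Muhi\v{c}, B.~Plestenjak, On the quadratic two-parameter eigenvalue problem and its linearization, Linear Algebra Appl. 432 (2010) 2529--2542.

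\bibitem{HMP} M.~E. Hochstenbach, C.~Mehl, B.~Plestenjak, Numerical methods for eigenvalues of singular polynomial eigenvalue problems, arXiv:2406.16832 (2024).

\bibitem{SS} G.~Scheja, U.~Storch, \"Uber Spurfunktionen bei vollst\"andigen Durchschnitten, J. Reine Angew. Math. 278/279 (1975) 174--190.

\bibitem{CM} J.-P. Cardinal, B.~Mourrain, Algebraic approach of residues and applications, in: The Mathematics of Numerical Analysis, Lectures in Appl. Math. 32, Amer. Math. Soc., 1996.

\bibitem{EM} M.~Elkadi, B.~Mourrain, Some applications of Bezoutians in effective algebraic geometry, INRIA Research Report 3572, 1998.

\bibitem{HP} M.~E. Hochstenbach, B.~Plestenjak, Computing several eigenvalues of nonlinear eigenvalue problems by selection, arXiv:1806.05957 (2018).

\bibitem{GTc} E.~Graf, A.~Townsend, A contour method for multiparameter eigenvalue problems, arXiv:2609.24943 (2026).

\bibitem{VD} P.~Van~Dooren, The computation of Kronecker's canonical form of a singular pencil, Linear Algebra Appl. 27 (1979) 103--140.

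\bibitem{MP09} A.~Muhi\v{c}, B.~Plestenjak, On the singular two-parameter eigenvalue problem, Electron. J. Linear Algebra 18 (2009) 420--437.

\bibitem{KP} T.~Ko\v{s}ir, B.~Plestenjak, On the singular two-parameter eigenvalue problem II, arXiv:2110.08836 (2021).

\bibitem{HKP} H.~He, D.~Kressner, B.~Plestenjak, Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding, arXiv:2409.00500 (2024).

\bibitem{PG} A.~Pons, S.~Gutschmidt, Multiparameter spectral analysis for aeroelastic instability problems, arXiv:1708.06987 (2017).

\bibitem{PS} C.~Peskine, L.~Szpiro, Dimension projective finie et cohomologie locale, Publ. Math. Inst. Hautes \'Etudes Sci. 42 (1973) 47--119.

\end{thebibliography}

\end{document}
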